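# SPARSE CHANNEL ATTENTION COMPRESSES TO DENSE NETWORKS ON LOW-DEGREE TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study networks that store $m$ channels or experts and evaluate only $k$ of them on each input. The inputs are Gaussian or uniform on the unit sphere in $\mathbb R^d$. We prove that the part of such a network of degree at most $\ell$ is reproduced, to any fixed accuracy, by a dense network whose size depends on $m$ only through $\log m$. The weights may be arbitrarily large, the experts may be arbitrary functions, and the bounds do not involve $d$.

A top-$k$ mixture of experts with any affine router compresses to $(k\log m)^{O(\ell)}$ experts. A network with linear threshold gates compresses to $O\big(k(\log m)^\ell\log^\ell(2k\log m)\big)$ channels. The second bound determines, up to powers of $\log d$, how many channels must be active to approximate spherical polynomials of degree $\ell$. The answer is $(d/\log m)^\ell$ for fixed channels. For learned ReLU channels and a random harmonic of degree $\ell\ge4$, it is $1+d^{\ell-1}/(\log m)^\ell$.

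## 1 INTRODUCTION

Channel attention multiplies each channel of a network by a weight that depends on the input. A channel with weight zero need not be evaluated. Mixtures of experts and sparsely activated ReLU layers use this fact to store many more channels than they evaluate (Shazeer et al., 2017). We call the number $m$ of stored channels the *total width*, and the number $k$ evaluated per input the *active width*.

Anonymous (2026) learns every spherical polynomial of degree at most $\ell$ and bounded $L^2$ norm with a channel-attention network of width about $d^\ell$. That paper compares this budget with the lower bound $m\gtrsim d^\ell$ for fixed features (Kamath et al., 2020). The lower bound restricts only total width. It leaves open whether gates could select a few channels from a much larger collection and thereby evaluate the polynomial far more cheaply.

**Question.** For a low-degree target, how much stronger is a network with $k$ active channels out of $m$ than a dense network with about $k$ channels?

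We show that the stored channels are worth at most a power of $\log m$, and that a power of $\log m$ can be gained. The upper bound holds for each individual network. We construct the dense replacement from the sparse network without using the target.

**Contributions.**

1. Theorem 4.1 compresses every network whose routing regions are polyhedra. This includes top-$k$ layers with arbitrary affine routers, and sparsely activated ReLU networks of any depth.
2. Theorem 4.2 gives a bound nearly linear in $k$ when each channel has its own threshold gate. It also covers deep gated networks with Lipschitz logits.
3. Theorem 4.3 gives matching bounds on active width for spherical polynomials. Counting routing patterns loses its force once $k\log m$ exceeds $d$. Our lower bounds continue to $k\approx d^\ell$ and allow arbitrary cancellation between channels.

**Why compression is possible.** Near a random input, a sparse network is essentially a small network. The radius of this neighborhood shrinks only logarithmically with $m$. Averaging over neighborhoods multiplies each polynomial degree by a known factor, which extrapolation can undo. General routers present a further difficulty, because their regions can be extremely thin. We prove that a polyhedron of non-negligible measure is thin in only a few directions, and we treat those directions separately.

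### 1.1 Related Work

Baykal et al. (2022) approximate Lipschitz functions by sparse networks of exponential total size. Jelassi et al. (2025) show that additional experts help memorization more than certain reasoning tasks. Boix-Adserà & Rigollet (2025) separate mixtures with different numbers of active experts. Boix-Adserà (2025) shows that sparse mixtures cannot approximate the identity under Gaussian inputs. Awasthi et al. (2024) bound the sensitivity of sparsely activated shallow networks. Muthukumar & Sulam (2023) use locally stable activation patterns in generalization bounds. The recent statistical theories of Ghosh et al. (2026) and He et al. (2026) concern estimation and metric entropy for mixtures of experts.

Several of our tools have established sources. Controlling low degrees by random restrictions goes back to Linial et al. (1993) and Mansour (1995). Kelley & Meka (2022) use the Gaussian form of restriction. The sampling step is Maurey's argument (Pisier, 1981), and the exponential offsets come from Miller et al. (2015). Lemma B.1 is a relative counterpart of Nazarov's bound on the Gaussian surface area of polyhedra (Klivans et al., 2008). Appendix E uses parameter counting as in Maiorov (1999), and a second-moment calculation familiar from high-temperature spin glasses (Aizenman et al., 1987).

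Sections 2–4 present the models, the compression procedure, and the results. The appendices contain all proofs.

**Notations.** Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and let $\mu$ be the uniform law on $\mathbb S^{d-1}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\gamma)$ norm, and $\|\cdot\|=\|\cdot\|_2$. The projection of $x$ onto a subspace $E$ is $x_E$. Positive constants $c,C$ may change between occurrences and never depend on $d$, $m$, or $k$. Throughout, $m\ge3$ and $k,\ell\ge1$.

### 1.2 Comparison with Existing Guarantees

Table 1 lists the closest results. To our knowledge, no earlier theorem converts an arbitrary sparse layer into a dense one with polylogarithmic dependence on total width.

*Table 1: Restrictions on wide or sparse networks.*

| Result | Model | Conditions | Conclusion |
|---|---|---|---|
| Anonymous (2026, Proposition H.2) | Fixed features | Target-independent law | Total width $\gtrsim d^\ell$ |
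| Awasthi et al. (2024) | Sparse ReLU layer | Hypercube, bounded weights | Small average sensitivity |
| Boix-Adserà (2025) | Mixture of experts | Identity target, at most $e^{cd}$ routes | Active neurons $\gtrsim d$ |
| Theorem 4.1 | Top-$k$ layer | Any affine router and experts | Dense size $(k\log m)^{O(\ell)}$ |
| Theorem 4.2 | Threshold gates | Any weights and channels | Dense size about $k(\log m)^\ell$ |
| Theorem 4.3 | Fixed gated channels | Spherical polynomials | Active width about $(d/\log m)^\ell$ |

## 2 PROBLEM SETUP

The risk of a predictor $F$ for a target $f$ is $\|F-f\|^2$. We identify a function on the sphere with the function $F(x/|x|)$ on $\mathbb R^d$, which preserves risk. Let $\Pi$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of degree at most $\ell$.

Our results concern targets for which $f-\Pi f$ is small. A spherical polynomial of degree at most $\ell$ satisfies

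$$\|f-\Pi f\|\le C_\ell d^{-1/2}\|f\|.\tag{1}$$

Indeed, its degree-$j$ harmonic component becomes a polynomial after multiplication by $|x|^jd^{-j/2}$. This factor is independent of $x/|x|$ and lies within $C_\ell d^{-1/2}$ of one in $L^2$. Smooth targets also qualify, since the Hermite expansion gives $\|f-\Pi f\|^2\le\mathbb E|\nabla f|^2/(\ell+1)$.

We call $G$ an **$\varepsilon$-compression** of $F$ if some function $G^*$ satisfies

$$\|G^*-\Pi F\|\le\varepsilon\|F\|,\qquad \gamma(G\ne G^*)\le\varepsilon.\tag{2}$$

The exceptional set allows for unbounded weights, and clipping removes its effect. Let $[G]_R$ denote $G$ clipped to $[-R,R]$. For any $f\in L^4(\gamma)$ and $R=\varepsilon^{-1/4}\|f\|_4$,

$$\|[G]_R-f\|\le\|F-f\|+\|f-\Pi f\|+\varepsilon\|F\|+3\varepsilon^{1/4}\|f\|_4.\tag{3}$$

To see this, pass from $[G]_R$ to $[G^*]_R$, then to $[f]_R$, and then to $f$. The three distances are at most $2R\sqrt\varepsilon$, $\|G^*-f\|$, and $\|f\|_4^2/R$. Thus a compression is nearly as accurate as $F$ on every low-degree target.

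### 2.1 The Sparse Attention Networks

**Routed networks.** Finitely many closed polyhedra, called cells, partition $\mathbb R^d$ up to null sets. On a cell $Q$, the network equals a subnetwork $F_Q$, which may be any Borel function on $\mathbb R^d$. The network has *routing complexity* $H\ge1$ if each cell is defined by at most $e^H$ inequalities and

$$\sum_Q\gamma(Q)\log\frac1{\gamma(Q)}\le H.$$

There are two main examples.

- A top-$k$ layer selects the experts with the $k$ largest of $m$ affine logits. It has at most $m^k$ cells, each defined by at most $km$ inequalities, so we may take $H=2k\log m$. Each $F_Q$ evaluates $k$ experts and combines them in any way. Layers on the sphere with bias-free routers are included.
- Consider a ReLU network of any depth with $m$ neurons, at most $k$ of which are active on average. Its activation regions are polyhedra, and each $F_Q$ is affine. Subadditivity of entropy permits $H=k\log(em)$.

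**Gated networks.** Channel $j$ has a logit $h_j(x)$ and is active when $h_j(x)\ge0$. Write $F^U$ for the network with all channels outside $U$ deleted. We assume only that

$$F^U(x)=F(x)\quad\text{whenever }U\supseteq\{j:h_j(x)\ge0\}.\tag{4}$$

The gates are *linear* if their active regions are halfspaces, or spherical caps $\{v_j^\top x\ge\beta_j|x|\}$ with $|v_j|=1$ and $|\beta_j|\le1$. For caps we assume $\log m\le d/32$.

For more general gates, put $\varphi(s)=\min\{1,e^s\}$. The network is *$(\Lambda,k)$-sparse*, where $\Lambda\ge1$, if all logits are $\Lambda$-Lipschitz and

$$\mathbb E\sum_j\varphi(h_j(x))\le k.$$

Up to a factor of two, this sum is the trace of the sigmoid attention matrix. Earlier layers of the network may compute the logits.

## 3 TWO-STAGE COMPRESSION

For $0\le r<1$, write $\tau=\sqrt{1-r^2}$ and define

$$T_rF(x)=\mathbb E_{a\sim\gamma}F(\tau a+rx).$$

This operator multiplies the degree-$j$ Hermite component by $r^j$. Given a radius $\rho$, define nodes and extrapolation weights by

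$$r_i=\frac{i\rho}{\ell},\qquad c_i=\prod_{j\ne i}\frac{1-r_j}{r_i-r_j},\qquad 0\le i,j\le\ell.\tag{5}$$

> **Algorithm 1. Compression of a gated network**
>
> **Input.** A network $F$, a degree $\ell$, a radius $\rho$, and an integer $n$.
>
> **Stage 1. Localize and prune.** For each node $r=r_i$, repeat the following $n$ times independently. Draw $a\sim\gamma$, set $U=\{j:\mathbb E_xh_j(\tau a+rx)\ge-1\}$, and form the block $x\mapsto F^U(\tau a+rx)$.
>
> **Stage 2. Extrapolate.** Average the blocks at each node and multiply the average by $c_i$.
>
> **Return.** The sum $G$ of these weighted averages.

For halfspace gates, the pruning test requires one inner product per channel.

Routed networks need a different first stage. A top-1 router can cut one coordinate into $m$ tiny intervals, so even a small neighborhood may meet many cells. We therefore freeze the thin directions of the cell containing $a$ and move only in the remaining directions. A Gaussian likelihood ratio restores the dependence on the frozen directions.

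## 4 MAIN RESULTS

### 4.1 Compression of Sparse Networks

**Theorem 4.1 (Arbitrary polyhedral routing).** For each $\ell$ there is a constant $C_\ell$ with the following property. Let $F\in L^2(\gamma)$ have routing complexity $H$, let $0<\varepsilon<1$, and put $L=\lceil C_\ell H/\varepsilon^4\rceil$. Then $F$ has an $\varepsilon$-compression

$$G(x)=\sum_{b=1}^{B}g_b(x)F_{Q_b}(A_bx+a_b),\qquad B\le L^{13\ell}.$$

Each $A_b$ is a multiple of an orthogonal projection of codimension at most $3L$. Each gate $g_b$ is a product of a constant, the exponential of a quadratic polynomial in at most $3L$ linear forms, and at most $L$ halfspace indicators.

At fixed accuracy, a top-$k$ layer therefore compresses to $(k\log m)^{O(\ell)}$ copies of its own experts. For a ReLU network of any depth, the subnetworks are affine, so $G$ depends on only $(k\log m)^{O(\ell)}$ linear projections. By (3), every low-degree target that such a network approximates is close to a function of that many projections.

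Some restriction to low degrees is necessary. A top-1 layer can store $m$ arbitrary signs on $m$ intervals of equal probability.

**Theorem 4.2 (Threshold gates).** Let $F\in L^2(\gamma)$ be $(\Lambda,k)$-sparse, and let $0<\varepsilon<1$. For suitable $\rho$ and $n$, Algorithm 1 returns with probability at least $1/4$ an $\varepsilon$-compression whose total number of blocks and channels is at most

$$C_{\ell,\varepsilon}\,k\big(\Lambda^2\log(2k\Lambda)\big)^\ell.$$

If instead $F$ has linear gates with arbitrary weights, and at most $k$ channels are active on average, the same conclusion holds with the bound

$$C_{\ell,\varepsilon}\,k(\log m)^\ell\log^\ell(2k\log m).\tag{6}$$

For a one-hidden-layer ReLU network with Gaussian inputs, the shifts can be absorbed into the weights. Then $G$ is an ordinary ReLU network of width (6).

**Proof roadmap.** Lemma A.1 reduces both theorems to writing $T_rF$ as an average of small networks. For Theorem 4.1, Lemma B.1 identifies the thin directions of each cell. Appendix C then moves the remaining faces inward by random amounts, so that few faces matter near any given point. For Theorem 4.2, Appendix D shows that a neighborhood of radius about $(\log m\,\log k)^{-1/2}$ uses only $O(k)$ channels.

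### 4.2 Active Width for Spherical Polynomials

Consider networks on the sphere of the form

$$F(u)=\sum_{j=1}^m\alpha_j\,\mathbb 1\{v_j^\top u\ge\beta_j\}\,\phi_j(u).$$

Fix a risk tolerance $\eta\in(0,1)$. In each of the following settings, take the infimum of those $k\ge1$ for which expected active width at most $k$ permits expected risk at most $\eta$.

- For $k_{\rm fix}$, the gates and the channels $\phi_j\in L^2(\mu)$ have a target-independent law. Only the coefficients are fitted. The risk bound must hold for every spherical polynomial of degree at most $\ell$ and norm at most one.
- For $k_{\rm learn}$, the channels are $\phi_j(u)=\max\{w_j^\top u+b_j,0\}$, and every parameter may depend on the target. Expectations include the random target $f=N^{-1/2}\sum_{i=1}^Nz_iY_i$. Here the $z_i$ are independent standard Gaussians, and the $Y_i$ are an orthonormal basis of degree-$\ell$ harmonics, so $N\asymp d^\ell$.

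**Theorem 4.3 (Active width).** There are constants $c,C$, depending only on $\ell$ and $\eta$, such that for all large $d$ and $d^{2\ell}\le m\le e^{d/32}$,

$$\frac{c}{(\log d)^\ell}\le\frac{k_{\rm fix}}{(d/\log m)^\ell}\le C,\qquad \frac{c}{(\log d)^{\ell+1}}\le\frac{k_{\rm learn}}{1+d^{\ell-1}/(\log m)^\ell}\le C.$$

The last inequality is asserted for $\ell\ge4$. The other three hold for all $\ell\ge1$.

At polynomial total width, sparse gating saves only logarithmic factors. At $m=\exp(d^\nu)$ with $0<\nu<1$, it gives $k_{\rm fix}=d^{(1-\nu)\ell+o(1)}$. Learning the gates saves a further factor of about $d$, until the active width reaches order one. Dense networks with learned channels need width at least $cd^{\ell-1}/\log d$ for the random target (Appendix E). Hence sparse networks can gain the full factor $(\log m)^{\ell-o(1)}$ allowed by (6).

**Proof roadmap.** The lower bounds compress the network and count the parameters that remain. The upper bounds use random small caps. In the learned setting, the cap centers are sampled preferentially where the target is exceptionally large.

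## 5 CONCLUSION

For Gaussian and spherical inputs, the low-degree part of a sparse layer has a dense description controlled by its active width and the logarithm of its total width. For threshold gates, this description gives the active width needed for spherical polynomials up to powers of $\log d$.

These results concern approximation and give no training guarantee. We have not optimized the exponent $13\ell$. Stacks of top-$k$ layers with large experts are covered only by counting their active neurons or by assuming $(\Lambda,k)$-sparsity. An unconditional bound in terms of their active experts remains open.

---

**Guide to the appendix.** Appendix A collects the common tools. Appendices B and C prove Theorem 4.1. Appendix D proves Theorem 4.2, and Appendix E proves Theorem 4.3.

## A GAUSSIAN TOOLS AND EXTRAPOLATION

We use the following standard facts.

**Hypercontractivity** (Nelson, 1973). If $1<p<q$ and $r^2\le(p-1)/(q-1)$, then $\|T_r\phi\|_q\le\|\phi\|_p$. By duality and Hölder's inequality, every measurable set $D$ satisfies

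$$\|\Pi(\mathbb 1_DF)\|\le3^{\ell/2}\|\mathbb 1_DF\|_{4/3}\le3^{\ell/2}\gamma(D)^{1/4}\|F\|.\tag{7}$$

**Concentration.** An $s$-Lipschitz function of a standard Gaussian vector has variance at most $s^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$.

**Log-concavity** (Prékopa, 1973). Marginals of log-concave functions are log-concave.

**Coordinate tails.** Let $Z$ be $x_1$ or, for $d\ge3$, $\sqrt d\,x_1/|x|$. Its tail $S(\theta)=\Pr[Z\ge\theta]$ is log-concave and satisfies $S(\theta)\le e^{-\theta^2/2}$ for $\theta\ge0$. For an absolute constant $A\ge1$,

$$S(\theta)\ge e^{-A\theta^2}\qquad(\theta\ge1),\tag{8}$$

where the spherical case requires $\theta\le\sqrt d/2$. This follows by integrating the density over $[\theta,3\theta/2]$.

**Lemma A.1.** Let $\|F\|\le1$ and $0<\rho\le1/2$. For each node in (5), let $\Psi_i$ be a random function satisfying

$$\mathbb E\|\Psi_i\|^2\le2,\qquad\|\mathbb E\Psi_i-T_{r_i}F\|\le b.$$

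Let $\overline\Psi_i$ be the average of $n$ independent copies, and put $G^*=\sum_ic_i\overline\Psi_i$. Then

$$\big(\mathbb E\|G^*-\Pi F\|^2\big)^{1/2}\le C_\ell\big(\rho+\rho^{-\ell}(b+n^{-1/2})\big).$$

*Proof.* Formula (5) gives $\sum_i|c_i|\le C_\ell\rho^{-\ell}$. Lagrange interpolation gives $\sum_ic_ir_i^j=1$ for $j\le\ell$. For $j>\ell$, this sum has absolute value at most $C_\ell\rho$. Hence $\|\sum_ic_iT_{r_i}F-\Pi F\|\le C_\ell\rho$.

Each $\overline\Psi_i$ has root mean square distance at most $b+\sqrt{2/n}$ from $T_{r_i}F$. The triangle inequality completes the proof. ∎

## B THIN DIRECTIONS OF A POLYHEDRON

**Lemma B.1.** Let $L\ge1$. Suppose $Q=\{x:v_j^\top x\le b_j\text{ for all }j\}$ is defined by at most $e^L$ inequalities and $\gamma(Q)\ge e^{-L}$. There is a subspace $E$ of codimension at most $3L$ such that the sets

$$Q_t=\{x:v_j^\top x+t|(v_j)_E|\le b_j\text{ for all }j\}$$

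satisfy $\gamma(Q\setminus Q_t)\le1650L^3t\,\gamma(Q)$ for every $t\ge0$.

*Proof.* **Outline.** We find many points around which $Q$ contains a large symmetric set. Such a set has few thin directions. A pigeonhole argument chooses one subspace, and log-concavity extends the estimate to almost all of $Q$.

*Step 1. Symmetric sets.* Put $r=1/(30L)$ and $\tau=\sqrt{1-r^2}$. Define

$$K_x=\{g:\tau x+rg\in Q,\ \tau x-rg\in Q\}=\{g:r|v_j^\top g|\le b_j-\tau v_j^\top x\text{ for all }j\}.$$

For independent standard Gaussians $x$ and $g$, the vectors $\tau x\pm rg$ have correlation $1-2r^2>0$. Therefore

$$\mathbb E_x\gamma(K_x)=\langle\mathbb 1_Q,T_{1-2r^2}\mathbb 1_Q\rangle\ge\gamma(Q)^2\ge e^{-2L}.$$

The set $X=\{x:\gamma(K_x)\ge e^{-3L}\}$ consequently has measure at least $e^{-2L}-e^{-3L}\ge e^{-3L}$.

*Step 2. Removing thin directions.* Fix $x\in X$ and begin with $E=\mathbb R^d$. While some $j$ satisfies

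$$b_j-\tau v_j^\top x<r|(v_j)_E|/e,$$

replace $E$ by $E'=E\cap v_j^\perp$. The left side is nonnegative because $K_x$ is nonempty. Thus each replacement lowers the dimension by one.

Before a replacement, $K_x\cap E$ lies within distance $1/e$ of $E'$. Within $E$, this slab has Gaussian measure at most $1/e$. The Gaussian measures of the sections of $K_x\cap E$ parallel to $E'$ form an even log-concave function, so the central section is largest. Writing $\gamma_E$ for the standard Gaussian law on $E$, we obtain

$$\gamma_{E'}(K_x\cap E')\ge e\,\gamma_E(K_x\cap E).$$

The procedure therefore stops after at most $3L$ replacements.

*Step 3. One subspace.* The final subspace is determined by at most $3L$ inequalities, so there are at most $e^{6L^2}$ possibilities. For some $E$, the conditions

$$b_j-\tau v_j^\top x\ge r|(v_j)_E|/e\qquad\text{for all }j$$

hold with probability at least $e^{-9L^2}$. Fix this $E$.

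The additional conditions $(v_j)_E^\top x\le5L|(v_j)_E|$ all hold except with probability $e^{L-25L^2/2}$. Both families therefore hold with probability at least $e^{-9L^2}/2$.

On this event, the point $x'=\tau x+(1-\tau)x_E$ satisfies

$$b_j-v_j^\top x'\ge(r/e-5Lr^2)|(v_j)_E|\ge\frac r5|(v_j)_E|.$$

Thus $x'\in Q_{t_0}$ for $t_0=1/(150L)$. The law of $x'=\tau x_{E^\perp}+x_E$ has density at most $\tau^{-3L}\le2$ with respect to $\gamma$. Hence $\gamma(Q_{t_0})\ge e^{-9L^2}/4\ge e^{-11L^2}$.

*Step 4. Interpolation.* The set $\{(x,t):x\in Q_t\}$ is convex, so $t\mapsto\gamma(Q_t)$ is log-concave. For $0\le t\le t_0$,

$$\frac{\gamma(Q_t)}{\gamma(Q)}\ge e^{-11L^2t/t_0}\ge1-1650L^3t.$$

For $t>t_0$, the asserted bound is trivial. ∎

## C PROOF OF THEOREM 4.1

**Outline.** We shrink the cells slightly and represent the smoothed network as an average of functions that each use one cell. We then remove all but a few inequalities from each function and apply Lemma A.1.

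Normalize $\|F\|=1$. Taking $C_\ell$ large makes $L$ as large as the estimates below require. Set

$$\delta=L^{-5},\qquad\rho=L^{-6}.$$

*Step 1. Shrinking the cells.* Call a cell heavy if $\gamma(Q)\ge e^{-L}$. There are at most $e^L$ heavy cells. By the entropy bound, the other cells have total measure at most $H/L$.

For each heavy cell, take $E$ from Lemma B.1 and put $V=E^\perp$. For each inequality with $(v_j)_E\ne0$, define the slack

$$s_j(x)=\frac{b_j-v_j^\top x}{|(v_j)_E|},$$

and draw an independent exponential variable $\omega_j$ of mean one. Below, $j$ ranges over these inequalities. The other inequalities depend only on $x_V$. Define

$$Q'=\{x\in Q:|x_V|^2\le13L,\ s_j(x)\ge\delta(1+\omega_j)\text{ for all }j\}.$$

We have $\mathbb E\max_j\omega_j\le1+L$. Exponential Markov gives

$$\Pr[|x_V|^2>13L]\le2^{3L/2}e^{-13L/4}\le e^{-2L}.$$

Lemma B.1 with $t=\delta(1+\max_j\omega_j)$ now yields $\mathbb E\gamma(Q\setminus Q')\le5000\gamma(Q)/L$.

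Let $F'=\sum_{Q\text{ heavy}}\mathbb 1_{Q'}F$. By (7) and Jensen's inequality,

$$\mathbb E\|\Pi(F-F')\|\le C(H/L)^{1/4}.\tag{9}$$

*Step 2. A representation for each cell.* Fix the variables $\omega_j$, a node $r\le\rho$, and a heavy cell $Q$. Let $a,x$ be independent standard Gaussians, and put

$$y_Q=a_V+\tau a_E+rx_E,$$

$$\kappa_Q=\tau^{-\dim V}\exp\left(\frac{2r\,a_V^\top x_V-r^2(|a_V|^2+|x_V|^2)}{2\tau^2}\right).$$

As a function of $a_V$, the weight $\kappa_Q$ is the density of $N(rx_V,\tau^2I_V)$ with respect to $\gamma_V$. Consequently,

$$T_r\phi(x)=\mathbb E_a[\kappa_Q\phi(y_Q)].\tag{10}$$

Let $D_Q$ be the event that $|s_j(y_Q)-s_j(a)|>\delta/4$ for some $j$. Each difference is a centered Gaussian of variance $(1-\tau)^2+r^2\le2\rho^2$. Therefore

$$\Pr[D_Q]\le2e^{L-L^2/64}\le e^{-L^2/100}.\tag{11}$$

The event $D_Q$ depends only on $a_E$ and $x_E$, so $\mathbb E[\kappa_Q\mathbb 1_{D_Q}]=\Pr[D_Q]$. Since $a$ and $y_Q$ have the same $V$ component, $y_Q\in Q'$ implies $a\in Q$ outside $D_Q$.

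*Step 3. Using only the cell containing $a$.* Define

$$\Psi_a(x)=\sum_{Q\text{ heavy}}\mathbb 1_Q(a)\,\kappa_Q\,(\mathbb 1_{Q'}F)(y_Q).$$

For almost every $a$, at most one summand is present. By (10) and the last observation in Step 2,

$$|T_rF'(x)-\mathbb E_a\Psi_a(x)|\le\sum_{Q\text{ heavy}}\mathbb E_a\big[\kappa_Q\mathbb 1_{D_Q}|F(y_Q)|\big].$$

Hölder's inequality bounds each summand by $(\mathbb E_a[\kappa_Q\mathbb 1_{D_Q}])^{1/4}(T_r|F|^{4/3})^{3/4}$. Its $L^2$ norm is thus at most

$$\Pr[D_Q]^{1/4}\,\big\|T_r|F|^{4/3}\big\|_3^{3/4}\overset{①}{\le}\Pr[D_Q]^{1/4}\,\big\||F|^{4/3}\big\|_{3/2}^{3/4}=\Pr[D_Q]^{1/4}.$$

Here ① is hypercontractivity, which applies because $r\le1/2$. Summing over the cells and using (11) gives

$$\|T_rF'-\mathbb E_a\Psi_a\|\le e^{-L}.\tag{12}$$

We next bound the second moment. If $y_Q\in Q'$, then $|a_V|^2\le13L$, and Gaussian integration gives

$$\mathbb E_{x_V}\kappa_Q^2=(1-r^4)^{-\dim V/2}\exp\left(\frac{r^2|a_V|^2}{1+r^2}\right)\le2.$$

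The vector $y_Q$ does not involve $x_V$ and has law $\gamma$. Hence

$$\mathbb E_a\|\Psi_a\|^2\le2\sum_{Q\text{ heavy}}\|\mathbb 1_{Q'}F\|^2\le2.\tag{13}$$

*Step 4. Keeping few inequalities.* Suppose $a$ lies in a heavy cell $Q$, and put

$$z_j=s_j(a)/\delta-1-\omega_j,\qquad J=\{j:z_j\le1/4\}.$$

If $|a_V|^2\le13L$, every $z_j\ge-1/4$, and $|J|\le L$, define

$$\widehat\Psi_a(x)=\kappa_Q\prod_{j\in J}\mathbb 1\{s_j(y_Q)\ge\delta(1+\omega_j)\}\;F_Q(y_Q).$$

In all other cases, set $\widehat\Psi_a=0$. This function has the form required in the theorem.

Outside $D_Q$, an inequality with $z_j<-1/4$ excludes $y_Q$ from $Q'$, while every inequality with $z_j>1/4$ is satisfied. Thus $\widehat\Psi_a(x)=\Psi_a(x)$ unless $D_Q$ occurs or the $L+1$ smallest values $z_j$ lie in an interval of length $1/2$.

To bound the second event, fix $a$. Condition on the indices of the $L$ smallest values and on all remaining values. Let $z$ be the least remaining value. The selected variables are then independent, each conditioned on $z_j<z$. By memorylessness, each satisfies $z_j<z-1/2$ with probability at least $e^{-1/2}$. The event therefore has probability at most $(1-e^{-1/2})^L\le2^{-L}$.

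Together with (11) and a union bound over the cells, this gives

$$\Pr_{\omega,a,x}[\widehat\Psi_a(x)\ne\Psi_a(x)]\le2^{1-L}.\tag{14}$$

*Step 5. Sampling.* Draw $n=\lfloor L^{13\ell}/(\ell+1)\rfloor$ independent points $a$ at each node. Form $G^*$ from the functions $\Psi_a$, and form $G$ from the functions $\widehat\Psi_a$, with weights $c_i/n$.

Conditional on $\omega$, apply Lemma A.1 to $F'$ using (12) and (13). Adding (9) gives

$$\mathbb E\|G^*-\Pi F\|\le C\big((H/L)^{1/4}+L^{-6}+L^{6\ell}e^{-L}+L^{-\ell/2}\big)\le\varepsilon/3.$$

By (14), $\mathbb E\gamma(G\ne G^*)\le L^{13\ell}2^{1-L}\le\varepsilon/3$. Markov's inequality shows that both conditions in (2) hold with probability at least $1/3$. ∎

## D PROOF OF THEOREM 4.2

**Outline.** We bound the size and failure probability of one pruned block, and then apply Lemma A.1. Finally, we show that linear gates satisfy the sparsity condition automatically.

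*Step 1. One block.* Let $\lambda\ge2$ and $r\le\rho=1/(\Lambda\lambda)$. Put $y=\tau a+rx$ and $\bar h_j=\mathbb E_xh_j(y)$. Given $a$, the function $h_j(y)$ is $(1/\lambda)$-Lipschitz in $x$, so $\mathbb E_x|h_j(y)-\bar h_j|\le1$.

Since $\varphi(s)\ge\varphi(t)e^{-|s-t|}$, Jensen's inequality gives $\mathbb E_x\varphi(h_j(y))\ge\varphi(\bar h_j)/e$. The vector $y$ has law $\gamma$. Therefore

$$\mathbb E_a\sum_j\varphi(\bar h_j)\le ek,\qquad\mathbb E_a|U|\le e^2k.$$

If $j\notin U$, then $s=-\bar h_j>1$. Gaussian concentration gives

$$\Pr_x[h_j(y)\ge0]\le e^{-\lambda^2s^2/2}\le e^{1-\lambda^2/2}e^{-s}=e^{1-\lambda^2/2}\varphi(\bar h_j).$$

By (4) and a union bound,

$$\Pr_{a,x}[F^U(y)\ne F(y)]\le ke^{2-\lambda^2/2}.\tag{15}$$

*Step 2. The full network.* Take $n=\lceil C_1\rho^{-2\ell}\rceil$ and $\lambda^2=C_2\log(2k\Lambda)$. Choose $C_1$, and then $C_2$, sufficiently large in terms of $\ell$ and $\varepsilon$.

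Let $G^*$ be the output of Algorithm 1 with pruning omitted. Its blocks have mean $T_rF$ and mean squared norm $\|F\|^2$. Lemma A.1 and (15) give

$$\mathbb E\|G^*-\Pi F\|^2\le\frac{\varepsilon^2}{16}\|F\|^2,\qquad\mathbb E\gamma(G\ne G^*)\le\frac\varepsilon4.\tag{16}$$

For the second bound, the total failure probability is at most $Ck(\Lambda\lambda)^{2\ell}e^{-\lambda^2/2}$, which is small when $C_2$ is large.

The expected number of blocks and channels is at most

$$W=9(\ell+1)nk\le Ck\big(\Lambda^2\log(2k\Lambda)\big)^\ell.\tag{17}$$

Markov's inequality bounds the failure probability of each condition in (2), and of the size bound $4W$, by $1/4$. This proves the first assertion.

*Step 3. Linear gates.* Write a gate as $\{Z\ge\theta\}$, where $Z=v^\top x$ or $Z=\sqrt d\,v^\top x/|x|$ and $|v|=1$. Put $\theta_0=\sqrt{2\log m}$.

The function $-\log S$ is convex and nonnegative. By (8) at $2\theta_0$, its slope on $(-\infty,\theta_0]$ is at most $D=4A\theta_0$. For $\theta\le\theta_0$, it follows that

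$$\mathbb E\varphi(2D(Z-\theta))=\int_0^\infty e^{-s}S\!\left(\theta-\frac s{2D}\right)ds\le2S(\theta).$$

For $\theta>\theta_0$, monotonicity bounds the same expectation by $2S(\theta_0)\le2/m$.

For a halfspace, use the logit $h=2D(Z-\theta)$. For a cap with $\beta=\theta/\sqrt d$, use

$$h=4D(v^\top x-\beta|x|).$$

The cap logit is $8D$-Lipschitz and satisfies $\varphi(h)\le\varphi(2D(Z-\theta))$ whenever $|x|\ge\sqrt d/2$. The complementary event has probability at most $(e^{3/4}/4)^{d/2}\le1/m$.

These logits define the original active regions. Summing over the channels shows that $F$ is $(C\sqrt{\log m},2k+3)$-sparse, which proves (6). ∎

## E PROOF OF THEOREM 4.3

### E.1 Lower Bounds

**Outline.** Compression produces a bounded predictor that correlates with a random harmonic. This forces its function class to have large pseudo-dimension, which we then bound by counting parameters.

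A class $\mathcal G$ of $[-R,R]$-valued functions with pseudo-dimension at most $D\ge1$ has $L^2$ covering numbers at most $(CR/s)^{CD}$ at scales $s\le R$ (Haussler, 1995). For the random harmonic $f$ of Section 4.2, the Gaussian process $\langle g,f\rangle$ has increments of standard deviation at most $\|g-g'\|/\sqrt N$. The entropy integral of Dudley (1967) therefore gives

$$\mathbb E\sup_{g\in\mathcal G}\langle g,f\rangle\le CR\sqrt{D/N}.\tag{18}$$

*Step 1. Compression.* Suppose expected active width at most $k$ permits risk $\eta$. We may assume $1\le k\le d^\ell$. In both settings, we obtain a random network $F$ with $\mathbb E\|F-f\|^2\le\eta$. In the fixed setting, this follows by homogeneity and $\mathbb E\|f\|^2=1$.

Apply Algorithm 1 with shifts independent of $f$ and $F$. The estimates in Appendix D are linear in $\|F\|^2$ and in the soft count $\mathbb E\sum_j\varphi(h_j)$. Thus (16) and (17) remain valid after averaging over $F$, with

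$$W\le Ck(\log m\,\log d)^\ell.$$

Replace $G$ by zero if its size exceeds $W'=\lceil2W/\varepsilon\rceil$. The joint probability that $G(x)\ne G^*(x)$ is then at most $\varepsilon$.

Apply (1) and (3) with all norms also averaging over the target and the network. In these norms, $\|F\|\le2$ and $\|f\|_4=3^{1/4}$. For sufficiently small fixed $\varepsilon$ and large $d$,

$$\big(\mathbb E\|[G]_R-f\|^2\big)^{1/2}\le\sqrt\eta+Cd^{-1/2}+2\varepsilon+4\varepsilon^{1/4}\le\frac{1+\sqrt\eta}2.$$

Expanding the square gives $\mathbb E\langle[G]_R,f\rangle\ge c$.

*Step 2. Fixed channels.* Condition on the gates, channels, and shifts. These are independent of $f$ and determine the retained sets. The function $G$ lies in a fixed linear space of dimension at most $W'$. Clipping does not increase pseudo-dimension, so (18) gives $W'\ge cN$. This is the lower bound for $k_{\rm fix}$.

*Step 3. Learned channels.* Condition on the shifts. Each block receives a fixed normalized input $u_b(x)$. The function $G$ is a sum of at most $W'$ gated ReLU units, each applied to one of these inputs.

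Consider $q$ test points with thresholds. There are at most $(W')^{W'}$ assignments of units to blocks. By Sauer's lemma, the gates and ReLUs have at most $(eq)^{2(d+1)W'}$ activation patterns. Given an assignment and a pattern, the outputs are linear in the $(d+1)W'$ parameters $(\alpha_jw_j,\alpha_jb_j)$. They then have at most $(eq)^{(d+1)W'}$ threshold patterns.

Shattering thus requires $2^q\le(W')^{W'}(eq)^{3(d+1)W'}$. The pseudo-dimension is consequently at most $CW'd\log(W'd)$. Since $W'\le d^C$, inequality (18) gives $W'd\log d\ge cN$. Together with $k\ge1$, this proves the lower bound for $k_{\rm learn}$.

The same argument without compression gives the dense width bound $cd^{\ell-1}/\log d$ stated in Section 4.2. ∎

### E.2 Upper Bounds

**Outline.** We compute the harmonic coefficients of a small cap. Uniform sampling gives the fixed network, and sampling with an exponential weight gives the learned network.

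*Step 1. Cap averages.* Choose $\theta\to\infty$ with $\theta^2\le(\log m)/(4A)$, and put $\beta=\theta/\sqrt d$. By (8), the cap $\{v:v^\top u\ge\beta\}$ has measure $p\ge m^{-1/4}$. Write $\mathbb E_{v|u}$ for the uniform average over this cap.

Let $P_j$ be the Gegenbauer polynomial normalized by $P_j(1)=1$. Laplace's integral formula states that

$$P_j(s)=\mathbb E\big(s+i\sqrt{1-s^2}\,\zeta\big)^j,$$

where $\zeta$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. Expand the power and use $\mathbb E|\zeta|^q\le C_qd^{-q/2}$. For $j\le\ell$ and large $d$, this gives

$$|P_j(s)|\le C(|s|+d^{-1/2})^j,\qquad P_j(s)\ge s^j/2\quad\text{if }s\ge\beta.\tag{19}$$

By the Funk–Hecke formula, every degree-$j$ harmonic $f_j$ satisfies

$$\mathbb E_{v|u}f_j(v)=\xi_jf_j(u),\qquad\xi_j=\mathbb E_{v|u}P_j(v^\top u)\ge\beta^j/2.\tag{20}$$

*Step 2. Fixed channels.* Take $\theta^2=(\log m)/(4A)$. For $f=\sum_{j\le\ell}f_j$ with $\|f\|\le1$, put $q=\sum_jf_j/\xi_j$. Draw $m'=\lceil k/p\rceil$ independent uniform centers, and set

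$$F(u)=\frac1{m'p}\sum_{i=1}^{m'}q(v_i)\,\mathbb 1\{v_i^\top u\ge\beta\}.$$

By (20), $\mathbb EF=f$, and

$$\mathbb E\|F-f\|^2\le\frac{\|q\|^2}{m'p}\le\frac4{k\beta^{2\ell}}.$$

Take $k=4/(\eta\beta^{2\ell})$. The expected active width is at most $k+1\le C(d/\log m)^\ell$. The total width is at most $Cd^\ell m^{1/4}\le m$. This proves the upper bound for $k_{\rm fix}$.

*Step 3. Learned channels.* Let $\ell\ge4$. For small constants $c_1,c_2$, chosen in this order, take

$$t^2=c_1d,\qquad\theta^2=\min\left\{\frac{\log m}{4A},\ c_2d^{1-1/\ell}\right\},\qquad\lambda=t^2\beta^{2\ell}\le c_1c_2^\ell.$$

The random harmonic is a Gaussian field with variance one and covariance $P_\ell(v^\top v')$. Given $f$, draw centers from a Poisson process with intensity

$$\frac kp\,e^{-t^2/2}\cosh(tf(v))\,\mu(dv).$$

Define

$$F(u)=\frac1{kt\xi_\ell}\sum_v\tanh(tf(v))\,\mathbb 1\{v^\top u\ge\beta\}.$$

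Constant channels are permitted by taking $w_j=0$ and $b_j=1$.

Since $\mathbb E\,e^{-t^2/2}\cosh(tf(v))=1$, the expected active width is $k$ and the expected total width is $k/p$. The Poisson variance formula and (20) give

$$\mathbb E\operatorname{Var}(F(u)\mid f)\le\frac1{kt^2\xi_\ell^2}\le\frac4{k\lambda}.\tag{21}$$

The conditional bias is

$$\mathbb E[F(u)\mid f]-f(u)=\frac1{t\xi_\ell}\,\mathbb E_{v|u}\big[e^{-t^2/2}\sinh(tf(v))-tf(v)\big].$$

Standard Gaussians $X,Y$ of correlation $s$ satisfy

$$\mathbb E[e^{-t^2}\sinh(tX)\sinh(tY)]=\sinh(t^2s),\qquad\mathbb E[e^{-t^2/2}\sinh(tX)\,tY]=t^2s.$$

The mean squared bias is therefore

$$\frac{\mathbb E[\sinh z-z]}{t^2\xi_\ell^2}\le\frac4\lambda\,\mathbb E\big[|z|^3e^{|z|}\big],\qquad z=t^2P_\ell(v^\top v'),\tag{22}$$

where $v,v'$ are independent and uniform in the cap centered at $u$.

*Step 4. Bounding the bias.* Write $v^\top u=\beta+w$ and $v'^\top u=\beta+w'$. Log-concavity of the coordinate tail gives

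$$\Pr[w\ge s]=\frac{S(\theta+s\sqrt d)}{S(\theta)}\le\frac{S(s\sqrt d)}{S(0)}\le2e^{-ds^2/2},$$

and the same bound holds for $w'$. The normalized components of $v$ and $v'$ perpendicular to $u$ have an inner product $\zeta$ with the law used in Step 1. Hence

$$|v^\top v'|\le\beta^2+w+w'+|\zeta|.$$

Put $Z=w+w'+|\zeta|+d^{-1/2}$. Then $Z\le4$ and $\mathbb Ee^{cdZ^2}\le C$. By (19),

$$|z|\le C(\lambda+c_1dZ^\ell).$$

Since $Z^\ell\le4^{\ell-2}Z^2$, a sufficiently small $c_1$ ensures $\mathbb Ee^{2|z|}\le C$. Also $(\mathbb Ez^6)^{1/2}\le C(\lambda^3+d^{3-3\ell/2})$. Cauchy–Schwarz now bounds (22) by

$$C\lambda^2+Cd^{2-\ell/2}\theta^{-2\ell}.$$

Choose $c_2$ so that the first term is at most $\eta/4$. The second tends to zero because $\ell\ge4$ and $\theta\to\infty$.

Finally, take $k=16/(\eta\lambda)$, so that (21) is at most $\eta/4$. Then

$$k\le C\left(1+\frac{d^{\ell-1}}{(\log m)^\ell}\right).$$

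The process has more than $m$ points with probability at most $k/(pm)\le Cm^{-1/4}$. On that event, use the zero network. Since $\mathbb E\|f\|^4\le3$, this adds $o(1)$ to the expected risk. The total risk is at most $\eta$ for large $d$, which proves the upper bound for $k_{\rm learn}$. ∎
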